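# Every Elicitable Property Has the Same Calibration Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Luo, Senapati and Sharan (2025) showed that an elicitable property with a Lipschitz identification function can be calibrated online with $\ell_1$ error $\tilde O(T^{2/3})$ and $\ell_2$ error $\tilde O(T^{1/3})$. They asked whether the latter rate is tight for every property. The optimal $\ell_1$ rate has since been characterized for the mean of a binary outcome: it is $T^{\gamma^\star+o(1)}$, where $0.580<\gamma^\star<0.608$.

We prove that this exponent is universal. Under the assumptions of Hu et al., every nontrivial elicitable property, including quantiles and expectiles, has minimax $\ell_1$ calibration error $T^{\gamma^\star+o(1)}$. One efficient algorithm comes within any $\varepsilon$ of this exponent for all of them. It needs no monotonicity and observes only its own residual, so it keeps its guarantee when the outcome reacts to the forecast in an arbitrary Lipschitz way. For the $\ell_2$ error we prove an upper bound of $O(T^{0.315})$ and a lower bound of $\tilde\Omega(T^{1/5})$ for every such property. Thus $T^{1/3}$ is tight for none of them.

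## 1 Introduction

A forecast is calibrated if it is correct on average over the rounds in which it is issued. For a probability forecast, rain should follow 30% of the days announced as 30%. For a forecast of the 90th percentile of demand, demand should stay below each announced level 90% of the time. Noarov and Roth [NR23] showed that, under mild conditions, a statistic can be calibrated exactly when it is *elicitable*, that is, when it minimizes some expected loss. Their theorem says which statistics can be calibrated. This paper determines how fast.

### 1.1 Online Calibration of an Elicitable Property

Let $\Gamma:\mathcal P\to[0,1]$ be a property of label distributions. An *identification function* for $\Gamma$ is a map $V(p,y)\in[-1,1]$ whose expectation $V(p,Y):=\mathbb E_{y\sim Y}V(p,y)$ vanishes exactly at $p=\Gamma(Y)$. For the mean, $V(p,y)=p-y$. For the $q$-th quantile, $V(p,y)=\mathbb I[y\le p]-q$.

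In each round $t\in[T]$, an adaptive adversary chooses $Y_t\in\mathcal P$. The forecaster draws $p_t\in[0,1]$ without seeing $Y_t$, and then $y_t\sim Y_t$ is revealed. We call $\xi_t=V(p_t,y_t)$ the *residual* and $v_t(p)=V(p,Y_t)$ the *drift*. Let $n_p$ be the number of rounds with forecast $p$, and let the *balance* $B_p$ be the sum of their residuals. The calibration errors are
$$
\mathsf{Cal}_1=\sum_p|B_p|,\qquad \mathsf{Cal}_2=\sum_{p:\,n_p>0}\frac{B_p^2}{n_p}.
$$
Write $\mathsf{OPT}_{\Gamma,r}(T)$ for the minimax expected value of $\mathsf{Cal}_r$. We work under the assumption of [HLSS25], with $\rho\ge1$ a known constant.

**Assumption 1.** Every drift $v_t$ is $\rho$-Lipschitz and satisfies $v_t(0)\le0\le v_t(1)$.

For lower bounds we call $\Gamma$ *nontrivial* if $\mathcal P$ contains two distributions $Y_0,Y_1$ and all their mixtures, where $V(\cdot,Y_0)$ and $V(\cdot,Y_1)$ have unique and distinct roots. Every nonconstant identifiable property on a convex family is nontrivial.

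### 1.2 Outcomes That React to the Forecast

Our upper bounds hold in a more general protocol, the *reactive game*. In each round the adversary chooses, for every $p$, a distribution on $[-1,1]$ with mean $v_t(p)$, subject only to Assumption 1. The forecaster draws $p_t$ and observes one sample $\xi_t$ from the distribution attached to $p_t$.

This game contains the protocol of Section 1.1. It also allows the label distribution to depend on the current forecast, as in performative prediction [PZMH20, Per25]. The drift may then have many roots, so there need not be a single correct forecast.

### 1.3 Related Work

For the mean of a binary outcome:

- Foster and Vohra [FV98] introduced the adversarial problem, whose classical $\ell_1$ rate is $O(T^{2/3})$. Qiao and Valiant [QV21] gave the first lower bound above $\sqrt T$, and Dagan et al. [DDF+25] the first upper bound below $T^{2/3}$. Explicit improvements followed in [DF26, Che26].
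- Noarov [Noa26] and Zou [Zou26] proved that the minimax $\ell_1$ error is $T^{\gamma^\star+o(1)}$ for a combinatorially defined constant $\gamma^\star$. Noarov gave an efficient forecaster attaining it and proved
$$0.58008<\gamma^\star<0.60791.\tag{1}$$
By Cauchy–Schwarz, the $\ell_2$ error is therefore $\Omega(T^{0.16})$.

Beyond the mean:

- Hu et al. [HLSS25], improving on [NR23], obtained $\tilde O(T^{2/3})$ in $\ell_1$ and $\tilde O(T^{1/3})$ in $\ell_2$ under Assumption 1, even for swap multicalibration. Those rates cannot be improved for multicalibration with general group families [CLNR26]. Hu et al. left open whether $T^{1/3}$ is tight for the calibration of each property.
- Hu, Schneider and Wu [HSW26] obtained $\tilde O(\sqrt T)$ for a different calibration measure, derived from swap regret. For quantiles, swap regret does not control $\mathsf{Cal}_2$ [HLSS25, Appendix].

| Setting | Error | Previous bounds | This paper |
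|---|---|---|---|
| Binary mean | $\ell_1$ | $T^{\gamma^\star+o(1)}$ | same |
| Elicitable $\Gamma$ | $\ell_1$ | $\tilde O(T^{2/3})$ | $T^{\gamma^\star+o(1)}$, tight |
| Binary mean | $\ell_2$ | $\Omega(T^{0.16})$, $\tilde O(T^{1/3})$ | $\tilde\Omega(T^{1/5})$, $O(T^{0.315})$ |
| Elicitable $\Gamma$ | $\ell_2$ | $\tilde O(T^{1/3})$ | $\tilde\Omega(T^{1/5})$, $O(T^{0.315})$ |

The earlier bounds leave the following question.

> *Does the optimal rate of calibration depend on the property being calibrated?*

### 1.4 Contributions

For the $\ell_1$ error, the exponent does not.

**Theorem 1.** *Let $\Gamma$ be any nontrivial elicitable property satisfying Assumption 1. Then*
$$
\mathsf{OPT}_{\Gamma,1}(T)=T^{\gamma^\star+o(1)},\qquad
\Omega\!\left(\frac{T^{1/5}}{\log T}\right)\le \mathsf{OPT}_{\Gamma,2}(T)\le T^{\frac1{5-3\gamma^\star}+o(1)}.
$$
*The same bounds hold for the minimax values of the reactive game.*

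By (1), $1/(5-3\gamma^\star)<0.315$. Theorem 1 follows from the next two theorems, taking $\delta=1/T$ in the first.

**Theorem 2.** *Fix $\varepsilon>0$. In the reactive game, Algorithm 1 can be tuned to guarantee either of the following bounds with probability at least $1-\delta$, simultaneously at all times up to $T$:*
$$
\mathsf{Cal}_1=O_\varepsilon\!\left(\rho\,T^{\gamma^\star+\varepsilon}\log\tfrac2\delta\right),\qquad
\mathsf{Cal}_2=O_\varepsilon\!\left(\rho^2\,T^{\frac1{5-3\gamma^\star}+\varepsilon}\log\tfrac2\delta\right).
$$
*It uses $O_\varepsilon(\operatorname{polylog}T)$ real arithmetic operations per round.*

**Theorem 3.** *For every nontrivial $\Gamma$ satisfying Assumption 1, $\mathsf{OPT}_{\Gamma,1}(T)\ge T^{\gamma^\star-o(1)}$ and $\mathsf{OPT}_{\Gamma,2}(T)=\Omega(T^{1/5}/\log T)$.*

We give three instances.

- **Quantiles.** Fix $q\in(0,1)$ and $\rho>1$. Against $\rho$-Lipschitz distribution functions, the $q$-th quantile has exponent exactly $\gamma^\star$. No lower bound on the density is needed, and the forecaster uses only the bit $\mathbb I[y_t\le p_t]$.
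- **Performative events.** Suppose an event has probability $m_t(p_t)$, where $m_t:[0,1]\to[0,1]$ is unknown, adversarial and Lipschitz. The drift $p-m_t(p)$ satisfies Assumption 1. So for any fixed Lipschitz constant, self-fulfilling and self-defeating forecasts leave the exponent unchanged.
- **A fixed family of groups.** Given finitely many groups, run one copy of the algorithm on each atom of their Venn diagram. By the triangle inequality and Cauchy–Schwarz, the $\ell_1$ and $\ell_2$ swap multicalibration errors of [HLSS25] are at most the sums of the copies' errors. Theorem 2 carries over with a factor equal to the number of atoms.

**Remark 1 (What remains open).** We do not determine the $\ell_2$ exponent or show that it is independent of $\Gamma$. We also do not improve (1), which we use only for numerical values. The constants in Theorem 2 are large.

## 2 Technical Overview

### 2.1 What is special about the mean

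To beat $T^{2/3}$, a forecaster cancels old errors. For the mean, $v_t(p)=p-\mu_t$. A positive balance to the left of $\mu_t$ can be reduced by forecasting there again, at a speed given by its distance from $\mu_t$. The correction steps of [DDF+25, Che26, Zou26] use this fact.

Assumption 1 supplies neither the direction nor the speed. A reactive drift can change sign many times, and a quantile's drift can be almost zero on a long interval. Revisiting a balance at zero drift is a fair gamble that may enlarge it, and an adaptive adversary can keep the results it likes.

### 2.2 Keeping the balances sorted

Our forecaster never plays to the right of a positive balance or to the left of a negative one. All negative balances then lie to the left of all positive ones, and play takes place in the gap between them.

To see why this is affordable, suppose the forecaster knew $v_t$. If $v_t\ge0$ at the left end of the gap, playing there does not worsen the negative balance in expectation. The right end is symmetric. In the remaining case, $v_t$ has a root inside the gap.

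In return, a positive balance survives only if all later *forecasts* lie to its left. The sign-preservation structure, which for the mean comes from the sequence $(\mu_t)$, now comes from the forecaster's own plays.

### 2.3 Controlling the noise

We organize rounds into a tree of *sessions*. A session with at most $s$ rounds has allowances $A_+$ and $A_-$ for positive and negative error. A walk of $s$ steps with drift at most $A_+/s-1/A_+$ rises by only $\tilde O(A_+)$. Each session therefore tolerates a window of drifts, which is nonempty when $A_+A_-\ge s$.

We make the windows of neighboring sessions overlap. A Lipschitz drift then cannot pass from below the windows to above them without entering one. A two-point hedge exploits this without knowing the drift. A counting argument shows that each session leaves the results of its gambles at only a few places.

Several ingredients come from earlier work. The record game of Section 3 and its reflection argument are from [Noa26, Zou26], and multiplying weights along a tree is from [Noa26]. Our scheduler borrows two-sided ages from [Zou26] and rewound transcripts from [DF26, Che26]. Observed balances are tracked in [Che26, Zou26]. The two-point hedge is that of [HLSS25], following [GJN+22]. Our $\ell_1$ lower bound adapts the epoch adversary of [QV21, DDF+25].

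## 3 Preliminaries

**Notation.** Signs $\sigma\in\{+,-\}$ are identified with $\pm1$, so $\kappa^\sigma$ is $\kappa$ or $1/\kappa$. We write $(x)_+=\max(x,0)$. We use repeatedly that merging groups of rounds can only decrease $\sum|B|$ and $\sum B^2/n$.

**The record game.** Let $\mathcal W(n,m)$ be the set of nonempty words over $[n]$ of length at most $m$. A nonempty prefix $u$ of a word $w$ is a *$+$record* if all later letters of $w$ are strictly smaller than the last letter of $u$. It is a *$-$record* if they are all strictly larger.

For a law on $\mathcal W(n,m)$, let $a_\sigma(u)$ be the probability that $u$ is a prefix and a $\sigma$-record of the random word. Define
$$
H(n,m)=\max_{\text{laws}}\sum_u\sqrt{a_+(u)a_-(u)},\qquad
\gamma^\star=\sup_{n\ge2,\ m\ge1}\frac{\log(nH(n,m))}{\log(mn^2)}.
$$
A word has at most $\min(n,m)$ records of each sign. So $1\le H\le\min(n,m)$ and $\gamma^\star\in[1/2,2/3]$. By definition,
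$$H(n,m)\le n^{2\gamma-1}m^\gamma\qquad\text{for all }\gamma\ge\gamma^\star.\tag{2}$$
Theorem 1, applied to the binary mean, shows that this $\gamma^\star$ is the constant in (1).

The next two lemmas are versions of results in [Noa26, Zou26]. Appendix A gives proofs.

**Lemma 1.** *There is a map $\kappa:\mathcal W(n,m)\to[1/m,m]$ such that, for every $w\in\mathcal W(n,m)$ and both signs $\sigma$, the sum of $\kappa(u)^\sigma$ over the $\sigma$-records $u$ of $w$ is at most $4H(n,m)$.*

**Lemma 2.** *For every $\gamma'<\gamma^\star$ and all large $T$, there are $n,m$ with $mn^2\log^4T\le T$ and a law on $\mathcal W(n,m)$ with $n\sum_u\min(a_+(u),a_-(u))\ge T^{\gamma'}$.*

## 4 Algorithm

Dividing residuals by $\rho$, we assume $\rho=1$. Fix $\gamma\in[\gamma^\star,2/3]$ and $K=2^k$ with $k\ge10$. Enlarging the horizon, we assume that $T\ge K^6$ is a power of two. The algorithm has two further parameters $1\le F\le N\le T^{1/3}$, and we put $Q=T/N^3\ge1$.

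### 4.1 Scheduling Rounds into Sessions

Consider a growing sequence of *steps*, each in one of the *cells* $1,\dots,K$. A step is *$+$alive* if no later step is in a larger cell, and *$-$alive* if no later step is in a smaller cell. A set of steps is $\sigma$-alive if one of its members is.

**Lemma 3 (Scheduler).** *There is $J=O(k^2)$ such that the following holds for every power of two $s\ge K^2$. A deterministic online rule reads at most $s$ steps and assigns each to a session. A session has a fixed cell, a budget $b\in[s/K^2,s]$ that is a power of two, and a multiplier $\kappa\in[K^{-3},K^3]$. It receives at most $b$ steps, all in its cell. At all times and for both $\sigma$:*

*(a) The sum of $\kappa^\sigma b^\gamma$ over $\sigma$-alive sessions is at most $JK^{2\gamma-1}s^\gamma$.*

*(b) At most $JK$ sessions are $\sigma$-alive, and the budgets of all sessions sum to at most $Js$.*

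*(c) There are at most $2K^4$ switches. A switch is a step whose session differs from that of the previous step in the same cell.*

The proof is in Appendix B.

### 4.2 The Forecaster

**Sites.** Divide $[0,1]$ recursively into $K$ equal cells, down to depth $D=\lceil\frac12\log_KT\rceil$. Each node of this tree has its own two *sites*, located at its endpoints. Sites are ordered recursively: first a node's left site, then the sites in its children's subtrees from left to right, then its right site. The location $p(z)$ of a site $z$ is nondecreasing in this order.

Playing $z$ means forecasting $p(z)$. Each site keeps its own count $n_z$ and balance $B_z$. It is *positive* if $B_z>1$, *negative* if $B_z<-1$, and *neutral* otherwise. A site cannot change sign without first becoming neutral.

**Sessions.** A session $S$ sits on a node of length $\ell$, and has a budget $s$ and a tilt $\lambda$. The root session has $(\ell,s,\lambda)=(1,T,1)$. A session is a *leaf* if
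$$\ell\le1/F\quad\text{and}\quad s\ell^2\le Q.$$
Every other session runs its own scheduler with parameter $s$. The sessions produced by that scheduler are its children. A child sits on the corresponding child node, and its tilt is its multiplier times $\lambda$.

All sessions at depth $D$ are leaves. A non-leaf other than the root has either $s>Q/\ell^2\ge K^2$, or $\ell>1/F$ and $s\ge T\ell^2>T^{1/3}\ge K^2$. So Lemma 3 applies to every non-leaf. Define
$$
W=Q^{1-\gamma}\ell^{2\gamma-1}s^\gamma,\quad
A_\sigma=K^5(F+\lambda^\sigma W),\quad
d_\sigma=\frac{A_\sigma}s-\frac1{A_\sigma},\quad
e_\sigma=\min\!\left(d_\sigma,\frac2F\right).
$$

**Owners.** At the start of a round, the root session is *current*. If a non-leaf $S$ is current, then for each cell $i$ the child that would receive a next step in cell $i$ is current, whether or not that child has been created yet.

A site is *active* if its node carries a current session, and that session is its *owner*. Any other site is *dormant*, and its owner is the current leaf above it. A round *passes through* the owner of the played site and all of the owner's ancestors.

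**Detectors.** A detector has a site, a sign $\sigma$, a scale $A\ge1$, a slack $d$, and a value $R$ that starts at $0$. Put $\beta=d/A+1/A^2$. For each site $z$ and sign $\sigma$ there are:

- a *session detector* for each session $S$, with $A=A_\sigma(S)$ and $d=d_\sigma(S)$, so that $\beta=1/s$;
- a *site detector* for each $A\in\{1,2,4,\dots,T\}$, with $d=2/F$.

A detector is *awake* unless its site has sign $-\sigma$, or it is a session detector whose session is not the owner of its site. When a site is played with residual $\xi$, each of its awake detectors makes the Shiryaev–Roberts update
$$R\leftarrow\frac{(R+1)\,e^{\sigma\xi/A}}{1+\beta}.\tag{3}$$
A detector has weight $\omega=(R+1)/(A(1+\beta))$. Let $\Phi(z)$ be the sum of $\sigma\omega$ over the awake detectors at $z$. Then $\Phi<0$ at negative sites and $\Phi>0$ at positive sites.

> **Algorithm 1: Calibration with sorted balances.** In each round:
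>
> 1. Let $g_-$ be the last negative site, or the first site if none is negative. Let $g_+$ be the first positive site, or the last site if none is positive. The *candidates* are $g_-$, $g_+$ and the active sites between them.
> 2. If $\Phi(g_-)\ge0$, play $g_-$. Otherwise, if $\Phi(g_+)\le0$, play $g_+$. Otherwise find consecutive candidates $z<z'$ with $\Phi(z)<0\le\Phi(z')$. Play $z$ with probability $\Phi(z')/(\Phi(z')-\Phi(z))$, and $z'$ with the remaining probability.
> 3. Observe the residual. Update the count, balance and awake detectors of the played site.
> 4. Each proper ancestor of the site's owner gives its scheduler one step, in the cell that leads to the owner.

By induction, every negative site precedes every positive site, because only the played site changes and it lies between $g_-$ and $g_+$. A dormant site is played only if it is $g_-$ and negative, or $g_+$ and positive.

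### 4.3 The Hedging Step

The first lemma says that neighboring windows overlap.

**Lemma 4.** *Every session satisfies $e_++e_-\ge0$, and the root satisfies $e_\pm\ge0$. If $z<z'$ are consecutive candidates with owners $S,S'$, then*
$$e_-(S)+e_+(S')\ge p(z')-p(z).\tag{4}$$

*Proof.* We first show that every session has
$$A_+A_-\ge K^8s.\tag{5}$$
Since $A_+A_-\ge K^{10}(F+W)^2$, it suffices to show $F+W\ge\sqrt s/K$. We have $W\ge\sqrt s\,(s\ell^2)^{\gamma-1/2}$, which is enough if $s\ell^2\ge K^{-4}$. Otherwise the parent meets the second leaf condition, so it fails the first. Then $K\ell>1/F$ and $\sqrt s<K^{-2}/\ell<F$.

By (5),
$$
d_++d_-=(A_++A_-)\left(\frac1s-\frac1{A_+A_-}\right)\ge\frac Ws=\ell\left(\frac Q{s\ell^2}\right)^{1-\gamma}.
$$
This is positive, and it is at least $\ell$ for a leaf. Also $d_\sigma\ge-1/F$ always. So a sum $e_-(S)+e_+(S')$ either equals $d_-(S)+d_+(S')$ or is at least $1/F$. Hence $e_++e_-\ge0$ for all sessions, and $e_++e_-\ge\ell$ for leaves. At the root $A_+=A_-$, so (5) gives $e_\pm\ge0$.

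By the ordering of sites, consecutive candidates fall into two cases. In the first, both are owned by the same leaf, and (4) follows from $e_++e_-\ge\ell$.

In the second, $p(z)=p(z')$ and the owners are siblings, or parent and child. From a parent to a child, $\lambda^\sigma W$ changes by a factor in $[K^{-5},K^3]$. So $A_\sigma(S)$ and $A_\sigma(S')$ are within a factor $K^8$ of each other. By (5),
$$
d_-(S)+d_+(S')\ge\left(\frac{K^8}{A_+(S)}-\frac1{A_+(S')}\right)+\left(\frac{K^8}{A_-(S')}-\frac1{A_-(S)}\right)\ge0.\qquad\blacksquare
$$

**Lemma 5.** *With probability at least $1-\delta$, every detector has $R\le T^2/\delta$ at all times.*

*Proof.* Condition on the past and on the adversary's choice in this round, and let $v$ be the drift. Suppose $z$ is played, and write $p=p(z)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expected new value of an awake detector at $z$ is at most
$$
(R+1)\frac{1+\sigma v(p)/A+1/A^2}{1+\beta}=R+1+\omega\,(\sigma v(p)-d).
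$$
Each such detector has $d\ge e_\sigma$, evaluated at the owner of $z$. Because $e_++e_-\ge0$, the sum $G(z)$ of the terms $\omega(\sigma v(p)-d)$ satisfies
$$
G(z)\le\begin{cases}|\Phi(z)|\,(v(p)-e_+)&\text{if }\Phi(z)\ge0,\\ |\Phi(z)|\,(-v(p)-e_-)&\text{if }\Phi(z)\le0.\end{cases}
$$
If $\Phi(g_-)\ge0$, then $g_-$ is not negative. So it is the root's left site, and $G(g_-)\le0$ because $v(0)\le0\le e_+$. The case $\Phi(g_+)\le0$ is symmetric. In the remaining case, the Lipschitz condition and (4) give
$$
\mathbb E\,G\le\frac{|\Phi(z)\Phi(z')|}{|\Phi(z)|+|\Phi(z')|}\Big(v(p(z'))-v(p(z))-e_-(S)-e_+(S')\Big)\le0.
$$
At most $T$ detectors are updated in a round. So the sum of all detector values after round $t$, plus $T(T-t)$, is a nonnegative supermartingale starting at $T^2$. Ville's inequality completes the proof. $\blacksquare$

### 4.4 Bounding the Error

The rest of the analysis is deterministic. Fix a time, assume the event of Lemma 5, and put $L=1+\log(T^2/\delta)$. Call the root *$\sigma$-surviving*. Call a child $\sigma$-surviving if its parent is, and it is $\sigma$-alive in its parent's scheduler.

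**Lemma 6.** *At each depth $j$:*

*(a) The sum of $\lambda^\sigma W$ over $\sigma$-surviving sessions is at most $J^jQ^{1-\gamma}T^\gamma$.*

*(b) At most $J^jK^2N$ sessions are $\sigma$-surviving, and at most $J^jK^2N$ nodes carry a session through which a round has passed.*

*Proof.* A child with multiplier $\kappa$ and budget $b$ multiplies its parent's $\lambda^\sigma W$ by $\kappa^\sigma K^{1-2\gamma}(b/s)^\gamma$. So (a) follows by induction from Lemma 3(a).

For (b), suppose first that $K^{j-1}<N$. There are $K^j$ nodes, and at most $(JK)^j$ surviving sessions by Lemma 3(b). Suppose instead that $K^{j-1}\ge N$. Any parent at depth $j-1$ has $\ell\le1/N\le1/F$ and is not a leaf, so its budget exceeds $QN^2$. Thus every budget at depth $j$ exceeds $QN^2/K^2$. These budgets sum to at most $J^jT=J^jQN^3$, which bounds the number of all sessions at that depth. $\blacksquare$

Let $z$ have sign $\sigma$. Its *final excursion* consists of its plays from the last round that began with $z$ neutral, including that round. Then $|B_z|-1$ is at most the sum of $\sigma\xi_t$ over the final excursion. A session *contributes* to $z$ if it owned $z$ in one of these plays.

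**Lemma 7.** *A session that contributes to a site of sign $\sigma$ is $\sigma$-surviving. It contributes to at most $3+2DK^4$ sites of that sign.*

*Proof.* Take $\sigma=+$; the other case is symmetric. Suppose $S$ contributes to $z$ in round $t$. From then on $z$ stays positive, so every later round plays a site at or before $z$. The step that each proper ancestor of $S$ made in round $t$ is therefore still $+$alive. This proves the first claim.

The node of $S$ has two sites. Any other site to which $S$ contributes was dormant in that round, and then $S$ is a leaf. Choose one contributing round for each such site, say $t_1<t_2<\cdots$ at the distinct sites $z_1,z_2,\dots$.

At the start of round $t_a$, the site $z_a$ is the first positive site, and it stays positive afterwards. Hence $z_{a+1}<z_a$, and $z_{a+1}$ was not yet positive in round $t_a$. It became positive in some round $u\in(t_a,t_{a+1})$. At the start of round $u$ it was neutral, so it was active.

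Round $u$ therefore passed through a non-leaf session on the node of $S$, which is different from $S$. Consider the first depth at which rounds $t_a$ and $u$ pass through different sessions. Their common parent is a proper ancestor of $S$, and it assigned two steps in one cell to different children. So its scheduler has a switch in $(t_a,u]$.

These time intervals are disjoint for different $a$. The proper ancestors of $S$ have at most $2DK^4$ switches in total, by Lemma 3(c). So there are at most $1+2DK^4$ sites $z_a$. $\blacksquare$

*Proof of Theorem 2.* If the last $h$ updates of a detector saw residuals with sum $x$, then (3) gives $R\ge\exp(\sigma x/A-\beta h)$. Hence
$$\sigma x\le A(L-1+\beta h).\tag{6}$$

Let $z$ have sign $\sigma$. The plays of its final excursion owned by $S$ are the most recent updates of the session detector for $(z,\sigma,S)$. There are at most $s=1/\beta$ of them. By (6), they add at most $LA_\sigma(S)$ to $\sigma B_z$. Lemma 7 now gives
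$$
\sum_z(|B_z|-1)_+\le L(3+2DK^4)\sum_\sigma\ \sum_{S\ \sigma\text{-surviving}}A_\sigma(S).
$$
Since $J=O(\log^2K)$, we can choose $K=K(\varepsilon)$ with $D^2J^D=O_\varepsilon(T^\varepsilon)$. A site is active when it is first played, so Lemma 6(b) shows that $O_\varepsilon(T^\varepsilon N)$ sites are ever played. Applying Lemma 6 to the display,
$$\sum_z|B_z|=O_\varepsilon\!\left(T^\varepsilon L\,(Q^{1-\gamma}T^\gamma+FN)\right).\tag{7}$$
With $F=1$ and $N=T^{1/3}$, this gives $\mathsf{Cal}_1=O_\varepsilon(T^{\gamma+\varepsilon}L)$.

For $\mathsf{Cal}_2$, apply (6) to the site detectors and the whole final excursion. This gives $|B_z|\le1+AL+n_z/A+2n_z/F$ for each of their scales $A$. If $n_z\ge L$, take $A\in[\sqrt{n_z/L},2\sqrt{n_z/L})$; otherwise use $|B_z|\le n_z$. In either case, and trivially for neutral sites,
$$|B_z|\le\frac{2n_z}F+4\sqrt{n_zL}.$$
So $|B_z|\le4n_z/F$ or $|B_z|\le8\sqrt{n_zL}$, and therefore
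$$\frac{B_z^2}{n_z}\le\frac{4|B_z|}F+64L.$$
Take $F=N=T^{1/(5-3\gamma)}$, so that $Q^{1-\gamma}T^\gamma=N^2$. Summing over the played sites and using (7) gives $\mathsf{Cal}_2=O_\varepsilon(T^\varepsilon LN)$. Choosing a rational $\gamma$ close to $\gamma^\star$, adjusting $\varepsilon$, and undoing the division by $\rho$ proves both bounds.

It remains to bound the running time. The schedulers use finitely many tables that depend only on $K$, and all sessions and detectors are stored only once used. The sites $g_\pm$ are the tops of two stacks. Finding the owner of a site takes at most $D$ scheduler queries. For Step 2, represent each site between $g_-$ and $g_+$ by the last candidate at or before it, and find a sign change of $\Phi$ by binary search. $\blacksquare$

## 5 Lower Bounds

Let $Y_0,Y_1$ witness that $\Gamma$ is nontrivial, and put $Y_\theta=(1-\theta)Y_0+\theta Y_1$. We say that the adversary *plays $\theta$* when it chooses $Y_\theta$. Constants in this section may depend on $V,Y_0,Y_1$, and $T$ is large.

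**Lemma 8.** *There are $c\in(0,1)$ and $\phi:[0,1]\to[0,1]$ such that, for all $p$ and all $\theta\in[1/4,3/4]$:*

- *$V(p,Y_\theta)$ has the sign of $\phi(p)-\theta$ and magnitude at least $c|\phi(p)-\theta|$;*
- *its magnitude is at most $2|\phi(p)-\theta|$ if $0<\phi(p)<1$;*
- *$\mathbb E_{y\sim Y_\theta}V(p,y)^2\ge c$.*

*Proof.* Let $f_i=V(\cdot,Y_i)$ have root $r_i$, where $r_0<r_1$. By Assumption 1, $f_i(p)$ has the sign of $p-r_i$. By continuity, $c_0=\min_p(|f_0|+|f_1|)>0$. Let $\phi$ be $0$ on $[0,r_0]$, $1$ on $[r_1,1]$, and $f_0/(f_0-f_1)$ in between.

Between the roots, $V(p,Y_\theta)=(|f_0|+|f_1|)(\phi-\theta)$. Elsewhere it has the stated sign and magnitude at least $c_0/4$. Finally, the second moment is at least $(f_0^2+f_1^2)/4\ge c_0^2/8$. Take $c=c_0^2/8$, which is at most $c_0/4$. $\blacksquare$

### 5.1 The $\ell_1$ Error

Fix $\gamma'<\gamma^\star$, and take $n,m$ and the law from Lemma 2. For $i\in[n]$, let $C_i$ be the set of forecasts with $\phi(p)\in\frac14+[\frac{i-1}{2n},\frac i{2n})$, and let $\theta_i$ be the midpoint of that interval. Let $C_0$ and $C_{n+1}$ contain the forecasts with $\phi<1/4$ and $\phi\ge3/4$. Put
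$$P_i=\sum_{p\in C_i}(B_p)_+,\qquad M_i=\sum_{p\in C_i}(-B_p)_+,\qquad\eta=\frac c{4n},\qquad\Delta=\frac{5\log T}\eta.$$
Write $P_{>i}=\sum_{j>i}P_j$ and $M_{<i}=\sum_{j<i}M_j$.

The adversary draws a word and runs one epoch per letter. For the letter $i$, it plays $\theta_i$ until one of the following holds, possibly at once:

- $(+)$ $P_i\ge3\Delta$, or $P_{>i}$ has grown by $3\Delta$ during the epoch;
- $(-)$ $M_i\ge3\Delta$, or $M_{<i}$ has grown by $3\Delta$ during the epoch.

This gives the epoch a sign. Ties, and epochs not completed by time $T$, count as $+$. After the last epoch the adversary plays $1/4$ or $3/4$ until time $T$, chosen by one fair coin.

**The epochs finish.** In an epoch with letter $i$, let $B$ be the balance of $p_t$ before round $t$, and set
$$\zeta_t=\mathbb I[p_t\in C_i](2B\xi_t+\xi_t^2)+6\Delta\operatorname{sgn}(\phi(p_t)-\theta_i)\,\xi_t.$$
After the epochs, set $\zeta_t=c$. When $p_t\in C_i$ we have $|B|<3\Delta$. So $|\zeta_t|=O(\Delta)$, and Lemma 8 shows that $\zeta_t$ has conditional mean at least $c$, whether or not $p_t\in C_i$. By Azuma's inequality, $\sum_{t\le T}\zeta_t\ge cT/2$ except with probability $T^{-2}$.

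Over a nonempty epoch, the first terms of $\zeta_t$ sum to the change in $\sum_{p\in C_i}B_p^2$, which is $O(\Delta^2)$. The second terms sum to $6\Delta$ times the change in $\Lambda=\sum_p\operatorname{sgn}(\phi(p)-\theta_i)B_p$. Now
$$0\le\Lambda+\mathsf{Cal}_1-2P_{>i}-2M_{<i}\le2(P_i+M_i),$$
so $\Lambda+\mathsf{Cal}_1$ grows by at most $O(\Delta)$ during the epoch. The changes in $\mathsf{Cal}_1$ telescope over epochs to a nonnegative number. If the epochs were unfinished at time $T$, we would thus have $\sum_{t\le T}\zeta_t\le O(m\Delta^2)=o(T)$. So they finish except with probability $T^{-2}$.

**Records keep their error.** Fix $j$ and a starting time. Consider the later rounds whose letter is at most $j$ and whose forecast lies in some $C_{j'}$ with $j'>j$ and has positive balance. These rounds have drift at least $\eta$, so $\exp(-\eta\sum\xi_t)$ over them is a supermartingale. Each changes $P_{>j}$ by at least $\xi_t$, and no other round with letter at most $j$ decreases $P_{>j}$.

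Apply Ville's inequality and a union bound. Except with probability $T^{-2}$, no $P_{>j}$ drops by more than $\Delta$ during a time interval in which all letters are at most $j$. The symmetric statement holds for $M_{<j}$ on the same event.

Suppose both good events hold. List the $+$records whose epochs have sign $+$; their letters are $i_1>i_2>\cdots$. At the end of the $a$-th of these epochs, $P_{>i_a-1}$ exceeds the starting value of $P_{>i_a}$ by at least $2\Delta$. All later letters are smaller than $i_a$, so it later loses at most $\Delta$. By induction, $P_{>i_a-1}\ge a\Delta$ from then until the epochs end.

The same holds for the other sign. So when the epochs end, $P_{>0}+M_{<n+1}\ge\Delta X$, where $X$ counts the prefixes that are records of the same sign as their epoch.

**Conclusion.** Given a prefix, the sign of its epoch is independent of the rest of the word. Hence $\mathbb EX\ge\sum_u\min(a_+(u),a_-(u))$. Under $\theta=1/4$, $P_{>0}$ is a submartingale, and under $\theta=3/4$, so is $M_{<n+1}$. Since $X\le T$ and $\Delta\ge n$,
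$$\mathbb E\,\mathsf{Cal}_1\ge\frac\Delta2\left(\mathbb EX-\frac2T\right)\ge\frac{T^{\gamma'}}2-o(1).$$
This proves the first part of Theorem 3. $\blacksquare$

### 5.2 The $\ell_2$ Error

Here the adversary moves from left to right and collects negative balances created by noise. The forecaster could prevent this by building up positive balances in advance, but doing so is itself costly in $\ell_2$.

Let $E$ be the largest perfect square below $c_1T^{1/5}$, for a small constant $c_1$. In this subsection put $N=E^{3/2}$ and $X=cE/12$. For an interval $G$, let $B(G)$ and $n(G)$ be the total balance and count of the forecasts with $\phi(p)\in G$. All intervals below have endpoints that are multiples of $1/(6N)$.

For $j\in[E]$, cut $I_j=\frac13+[\frac{2j-1}{6E},\frac{2j}{6E})$ into $\sqrt E$ equal parts. In stage $j$, the adversary picks the part $U_j$ with the smallest balance. It plays the midpoint of $U_j$ until $B(U_j)\le-N$, a *success*, or $B(U_j)\ge2N$, a *failure*. After stage $E$ it plays $3/4$.

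**Early exit.** If during the stages some $G\subseteq[1/3,1]$ has $B(G)>\sqrt{Xn(G)}$, the adversary exits and plays $1/4$ until time $T$. Fix $\eta=\frac c{12}B(G)/n(G)$ at that moment. Later drifts in $G$ are at least $c/12\ge\eta$. So $2\eta B(G)-\eta^2n(G)$ is a submartingale that starts above $cX/12$ and never exceeds $\mathsf{Cal}_2$.

Symmetrically, if some $G\subseteq[0,2/3]$ has $B(G)<-\sqrt{Xn(G)}$, the adversary exits and plays $3/4$. Conditional on an exit, $\mathbb E\,\mathsf{Cal}_2=\Omega(E)$.

**Concentration.** Call a round of stage $j$ *left*, *inside* or *right* according to the position of $\phi(p_t)$ relative to $U_j$. Consider the following selections of rounds: those in a given interval $G$, those in $U_j$ after stage $j$, and the left rounds. By Azuma's inequality there is $x=O(\log T)$ such that, with probability $1-o(1)$, the first $h$ residuals of each selection sum to within $\sqrt{hx}$ of their drifts, for all $h$. The adversary abandons the stages if this ever fails.

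Until an exit or abandonment, any $G\subseteq[1/3,1]$ that has seen only drifts at least $\alpha>0$ satisfies
$$\alpha\,n(G)-\sqrt{x\,n(G)}\le B(G)\le\sqrt{Xn(G)}.$$
Since $X\ge x$, this gives
$$n(G)\le4X/\alpha^2,\qquad|B(G)|\le2X/\alpha.\tag{8}$$

**One stage.** At the start of stage $j$, (8) applies to $I_j$ with $\alpha=c/(6E)$. It gives $B(I_j)\le E^2$, so $B(U_j)\le N$. Concentration for $U_j$ then gives $B(U_j)>-N$ and $n(U_j)=O(NE+xE^2)\le N^2$.

Inside rounds have drift at most $1/(6N)$ in magnitude and second moment at least $c$. With $a=4/(cN)$, the inequality $e^{-y}\ge1-y+y^2/4$ for $|y|\le1$ gives $\mathbb Ee^{-a\xi_t}\ge1+N^{-2}$. During the stage, $e^{-aB(U_j)}$ is therefore a submartingale that stays between two positive constants and gains $\Omega(N^{-2})$ in expectation per inside round. This has two consequences.

First, the submartingale starts at $e^{-4/c}$ or more, and a failure leaves it at $e^{-8/c}$ or less. So each stage fails with probability at most $1-q$, for a constant $q>0$.

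Second, from any point the expected number of remaining inside rounds is $O(N^2)$. Iterating Markov's inequality, with probability $1-o(1)$ every stage has $O(N^2\log T)$ inside rounds.

**The stages finish.** Until stage $j$ ends, (8) applies to the whole region to the right of $U_j$, with $\alpha=c/(12N)$. This region has count $O(EN^2)$ and balance $O(EN)$ in magnitude. So over all stages, the right and inside rounds number $O(E^2N^2)$, and their residuals sum to $O(E^2N)$ in magnitude.

Without an exit, the sum of all residuals is at least $-\sqrt{XT}-O(EN)$. On the other hand, $h$ left rounds have residuals summing to at most $-ch/(24N)+O(Nx)$. Hence $h=O(N\sqrt{ET}+E^2N^2)$. The stages therefore use $O(E^2\sqrt T+E^5)$ rounds, which is less than $T$ when $c_1$ is small.

**Conclusion.** After a success, all drifts in $U_j$ are at most $-c/(6E)$ unless the adversary exits. After $h$ further rounds in $U_j$, concentration gives $B(U_j)\le-N/2-ch/(12E)$, while $n(U_j)=O(N^2\log T)+h$. So $B(U_j)^2/n(U_j)=\Omega(1/\log T)$ at time $T$.

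The expected number of failures is at most $(1-q)E$. So with probability at least $q/2$, at least $qE/2$ of the $E$ stages do not fail. Thus with probability $q/2-o(1)$, either the adversary exits, or all stages finish with at least $qE/2$ successes and the concentration bounds hold. The sets $U_j$ are disjoint, so
$$\mathbb E\,\mathsf{Cal}_2=\Omega(E/\log T).$$
This completes the proof of Theorem 3. $\blacksquare$

## Appendix A: The Record Game

*Proof of Lemma 1.* Let the payoff be the total weight of the records of both signs. Against a law on words, its expectation is $\sum_u(\kappa(u)a_+(u)+a_-(u)/\kappa(u))$. This is convex in $\kappa$ and linear in the law.

The minimum of one term over $[1/m,m]$ is at most $2\sqrt{a_+a_-}+(a_++a_-)/m$. Since $\sum_u(a_++a_-)\le2m$, the minimum of the sum is at most $2H+2\le4H$. The minimax theorem gives one $\kappa$ that achieves this bound against every word. $\blacksquare$

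*Proof of Lemma 2.* Choose $n_0,m_0$ with $n_0H>(m_0n_0^2)^{\gamma'}$, where $H=H(n_0,m_0)$. Let $\mu$ attain $H$. Its mirror image $\bar\mu$, obtained by reversing the alphabet, exchanges $a_+$ and $a_-$.

Grow a random tree of even depth $d$. Each vertex at depth $j-1$ independently draws a word, from $\mu$ if $j$ is odd and from $\bar\mu$ if $j$ is even, and has one child per letter. Label each leaf by the letters on its path. Reading the leaves in order gives a long word in $\mathcal W(n_0^d,m_0^d)$, with $[n_0]^d$ ordered lexicographically.

A leaf has an address $(u_1,\dots,u_d)$, the prefixes along its path. If every $u_j$ is a $\sigma$-record of its own word, the leaf ends a $\sigma$-record of the long word. For a given address, this event has probability $\prod_ja^{(j)}_\sigma(u_j)$, where $a^{(j)}$ refers to the law at level $j$.

Given this event, the long word up to the leaf depends only on the address and the subtrees to the left of the path. Its conditional law is therefore the same for both signs. A position in the long word has only one address, so the long law satisfies
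$$\sum_u\min_\sigma a_\sigma(u)\ge\sum_{u_1,\dots,u_d}\min_\sigma\prod_ja_\sigma^{(j)}(u_j)=H^d\,\mathbb E\,e^{-|Z_1-Z_2+\cdots-Z_d|}.$$
Here the $Z_j$ are independent copies of $\frac12\log(a_+(u)/a_-(u))$, where $u$ is drawn with probability $\sqrt{a_+(u)a_-(u)}/H$, computed under $\mu$. The alternating sum has mean zero and variance $O(d)$. By Jensen's inequality, the right side is at least $H^de^{-O(\sqrt d)}$.

Take the largest even $d$ with $(m_0n_0^2)^d\log^4T\le T$, and put $n=n_0^d$ and $m=m_0^d$. Then $(n_0H)^de^{-O(\sqrt d)}\ge T^{\gamma'}$ for large $T$. $\blacksquare$

## Appendix B: Proof of Lemma 3

**Budgets.** A *run* is a maximal block of consecutive steps in one cell. Two steps in cell $i$ belong to the same *$+$period* if no step between them is in a larger cell. Define *$-$periods* symmetrically.

The *age* of a step is the larger of its two ranks, in its $+$period and in its $-$period. Its budget $b$ is the least power of two that is at least its age and at least $b_0=s/K^2$.

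**Multipliers.** Steps of budget $b_0$ have multiplier $1$. For each $b>b_0$, put $m_b=32ks/b\le K^3$. Let $\kappa_b$ be the map of Lemma 1 for $\mathcal W(K,m_b)$, rounded down to powers of two. It takes at most $6k+1$ values, all in $[K^{-3},K^3]$, and its record sums are at most $8H(K,m_b)$.

The scheduler keeps a word $w_b$, initially empty. A step in cell $i$ with budget $b$ gets multiplier $\kappa_b(w_bi)$.

The words change only when a run in a cell $i$ ends because a step in another cell $j$ arrives. The update is made before that step is assigned. Let $\sigma=+$ if $j<i$ and $\sigma=-$ otherwise. For each $b>b_0$ used in the run, append $i$ to $w_b$, unless $w_b$ already has a $\sigma$-record $u$ ending in $i$ with $\kappa_b(u)^\sigma\ge\kappa_b(w_bi)^\sigma$.

**Sessions.** The *type* of a step is its cell, budget and multiplier. The steps of each type are cut into consecutive blocks of $b$ steps. These blocks are the sessions.

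**The words stay short.** A run that uses a budget $b>b_0$ lies in a period with more than $b/2$ steps. There are at most $4s/b$ such periods.

Consider one of them, say a $+$period of cell $i$. Each of its runs except the last is followed by a smaller cell, and no letter larger than $i$ is appended between its runs. So an appended $i$ remains a $+$record until $i$ is appended again. Apart from the last run, successive appends by this period thus have strictly increasing multipliers.

The period therefore causes at most $6k+2$ appends to $w_b$. By induction on time, $|w_b|\le(6k+2)\cdot4s/b<m_b$, so $\kappa_b(w_bi)$ is always defined.

**Invariant.** *Suppose a step in a completed run is $\sigma$-alive and has type $(i,b,\kappa)$ with $b>b_0$. Then $w_b$ has a $\sigma$-record $u$ ending in $i$ with $\kappa_b(u)^\sigma\ge\kappa^\sigma$.*

Suppose a run in cell $i$ ends with a move to $j<i$; the other case is symmetric. After the move, all $-$alive steps lie in cells smaller than $i$, and all $+$alive steps of completed runs lie in cells at least $i$. Appending $i$ preserves the $-$records ending in smaller letters and the $+$records ending in larger letters. In cell $i$ itself, the rule keeps a $+$record with the larger of the old and new multipliers. So the invariant is maintained.

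**Proof of (a).** The $\sigma$-alive steps of a cell, if there are any, form its last $\sigma$-period. Those with budget $b$ have rank at most $b$ in that period. So the $\sigma$-alive steps of one type are among the last $b$ steps of that type, and they meet at most two sessions.

Fix $b>b_0$. Multipliers are powers of two, so by the invariant the completed runs contribute at most $2\cdot2\cdot8H(K,m_b)$ to the sum of $\kappa^\sigma$. The current run contributes at most $2\cdot8H(K,m_b)$, since $w_bi$ is a record of itself. By (2), budget $b$ contributes at most
$$48H(K,m_b)\,b^\gamma=O(k)\,K^{2\gamma-1}s^\gamma$$
to the sum in (a). There are $2k$ such budgets. The budget $b_0$ contributes at most $2Kb_0^\gamma\le2s^\gamma$.

**Proof of (b).** There are $O(k^2K)$ types, each with at most two $\sigma$-alive sessions. The budgets of full sessions sum to at most $s$, and each type has at most one other session. In a cell with $h$ steps, every budget above $b_0$ is less than $2h$, so these distinct budgets sum to less than $4h$. The sessions that are not full therefore have total budget at most $4(6k+1)s+Kb_0=O(ks)$.

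**Proof of (c).** A switch has one of three causes.

- *A session has filled up.* This happens at most $K^2$ times.
- *The budget has changed.* Between consecutive steps of a cell, the age grows by at most one. So an increase doubles the budget to some $b$, and it occurs at rank $b/2+1$ of a period. There are at most $\sum_{b>b_0}4s/b\le4K^2$ increases. Each cell starts at $b_0$, so there are no more decreases than increases.
- *The budget $b$ is the same but $w_b$ has changed.* There are at most $\sum_bm_b\le K^3$ appends, and each accounts for at most one such switch per cell.

In total there are at most $K^2+8K^2+K^4\le2K^4$ switches. $\blacksquare$
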